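# Myopic Information Gathering on a Static Target: Tight Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners for information gathering are routinely compared with the myopic policy, which maximizes the immediate information gain. We determine how much planning can gain over this policy when actions only select sensors, the hidden state is static with $n$ values, and readings are independent given that state. The noise is otherwise arbitrary. Under a uniform prior, the myopic policy collects an $\Omega(1/\log n)$ fraction of the information of the best closed-loop policy with the same horizon. Under any prior, it satisfies the bound of Chen, Hassani, Karbasi and Krause with their noise-separability parameter removed. With $O(\varepsilon^{-2}\log n)$ times more readings, it comes within $\varepsilon$ of every policy, simultaneously for all convex 1-Lipschitz rewards of the final belief. The ratio $\log n$ is tight for look-ahead of any fixed depth. Under the Gap Exponential Time Hypothesis, no polynomial-time planner achieves a ratio $o(\log n)$.

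## 1 INTRODUCTION

The $\rho$-POMDP framework [1] expresses information gathering through a reward $\rho$ that depends on the belief. Thomas, Hutin and Buffet [24] gave Monte Carlo planners for general $\rho$. In their evaluation, they point out that myopic strategies are often hard to beat, and they design benchmarks specifically to defeat them. On their camera-selection problem with an entropy reward, one-step look-ahead remains close to the best planner.

This raises two questions. How much can any planner gain over the myopic policy? How much of that gain can an efficient planner secure?

We answer both, up to constant factors, for sensor selection with a static state taking $n$ values and conditionally independent readings.

1. **Information.** With equal horizons and a uniform prior, the myopic policy loses a factor $O(\log n)$. With any prior, it approaches the $T$-step optimum, up to an additive $\delta$, exponentially fast with time constant $e^2T\log(n/\delta)$ (Theorem 1). Neither bound depends on the noise.
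2. **Other rewards.** With $O(T\varepsilon^{-2}\log n)$ readings, the myopic agent can simulate any $T$-step policy to accuracy $\varepsilon$. It thus competes for all convex Lipschitz rewards without knowing which one is used (Theorem 2). A weaker version covers moving targets.
3. **Limits.** Fixed-depth look-ahead can lose a factor $\Omega(\log n)$ (Proposition 1), and every constant-factor approximation is NP-hard (Theorem 3). Under Gap-ETH, no polynomial-time planner has ratio $o(\log n)$ (Theorem 4).

Under that hypothesis, and for uniform priors, the worst-case ratio of the myopic policy therefore has the best order achievable in polynomial time.

Section 2 reviews earlier results and Section 3 fixes the model. Section 4 proves the guarantees, Section 5 constructs the hard problems, and Section 6 discusses what remains open.

## 2 RELATED WORK

Choosing experiments by expected information goes back to Lindley [17]. For *open-loop* selection with conditionally independent readings, information is submodular, and greedy selection attains the optimal factor $1-1/e$ [15]. Submodularity has also been used to choose sensor subsets inside a POMDP backup [23]. These arguments do not extend to closed-loop policies. One reading can make another sensor far more informative, so information gain is not adaptive submodular in the sense of [11]. This effect motivates non-myopic methods such as [9, 24].

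For noise-free identification, greedy splitting has a logarithmic guarantee on the expected number of tests [6, 14], and logarithmic hardness is known for that objective [3]. Guarantees for noisy identification [10, 12, 13] use other selection rules and depend on parameters of the noise. Price and Zhou [20] give a competitive algorithm for the different setting of agnostic binary classification.

The closest work is that of Chen, Hassani, Karbasi and Krause [4]. Their bound for the myopic policy has the form of our Theorem 1(i), with the time constant multiplied by order $1/S_{\min}$. The separability $S_{\min}$ is the smallest squared total variation distance between two distinct output laws of a sensor, so one weak sensor can make the bound vacuous. They also present examples in which performance degrades as $S_{\min}\to0$. Theorem 1 shows that the parameter can nevertheless be removed: the factor $\log(n/\delta)$ already pays for any such degradation.

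Krause and Guestrin [16] prove $\mathrm{NP}^{\mathrm{PP}}$-hardness of optimizing value of information in graphical models. Our hardness results concern approximation, with an explicitly listed state space.

We borrow several techniques. Running an optimal policy after a greedy one is standard [4, 11]. Truncating hypotheses whose posterior has become too large appears in other forms in [20, 22]. Proposition 1 follows the idea in [4] of distracting the myopic policy from tests that unlock better ones. Lemma 3 is a quantitative form of the set-cover reductions of [8, 18], with variables grouped into blocks as in [5].

## 3 BACKGROUND

### 3.1 Sensing problems

Logarithms are natural. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance.

A *sensing problem* has a hidden state $S$ with $n\ge2$ values and a prior $b_0$ whose smallest entry is $p_{\min}>0$. Actions and readings range over finite sets. Action $a$ leaves the state unchanged and returns a reading with law $P_a(\cdot\mid S)$. Readings are independent given $S$.

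For a belief $b$ and a channel $\kappa$, let $b\kappa$ be the output law. The information gain is
$$I(b,\kappa)=\sum_s b(s)\,\mathrm{KL}\big(\kappa(\cdot\mid s)\,\|\,b\kappa\big).$$
Thus $I(b,P_a)$ is the expectation of the reward $H(b)-H(b')$ used in [24].

A policy maps histories to actions. We take policies to be deterministic, since randomized ones are mixtures of these. The largest mutual information between $S$ and the history of a $T$-step policy is denoted $\mathrm{OPT}_T$.

### 3.2 Myopic and look-ahead policies

*Look-ahead-$d$* plays the first action of a policy that maximizes information over the next $d$ steps. The *myopic* policy is Look-ahead-1. At belief $b$ it gains $g(b)=\max_a I(b,P_a)$.

Let $b_t$ be its belief after $t$ readings. By the chain rule, its first $K$ readings carry information
$$G_K=\sum_{t<K}\mathbb E\,g(b_t)\le H(b_0).\tag{1}$$

### 3.3 Complexity

A problem is given by rational tables and a unary horizon, of total size $N$. We use two published theorems and one hypothesis.

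**Maximum coverage** (Feige [8]). Given a set system and an integer $k$, it is NP-hard to distinguish the case where $k$ sets cover the universe from the case where any $k$ sets leave at least a third of it uncovered.

**Parallel repetition** (Rao [21]). In a *projection game*, a referee sends correlated questions to Alice and Bob, who cannot communicate. The questions and Alice's answer determine the only answer of Bob that wins. If the best winning probability is at most $1-\eta$, then that of winning $t$ parallel copies is at most $\exp(-c'\eta^2t)$, for an absolute constant $c'>0$.

**Gap-ETH** [7, 19]. There are constants $\varepsilon_0,c_0,c_1>0$ for which the following holds. Consider 3-CNF formulas with $\nu$ variables and at most $c_1\nu$ clauses, and call one *far* if every assignment violates at least an $\varepsilon_0$ fraction of its clauses. No randomized algorithm distinguishes satisfiable formulas from far ones in time $O(2^{c_0\nu})$.

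## 4 GUARANTEES FOR THE MYOPIC POLICY

### 4.1 Comparing two observers

A planner can outperform the myopic policy by reaching a belief at which some sensor becomes much more informative. This requires multiplying the probability of some states by a large factor, which itself costs information. The next lemma makes that accounting precise.

For nonnegative measures on a finite set, let $|F|$ be the mass of $F$, and put
$$D(F\|Q)=\sum\big(F\log(F/Q)-F+Q\big).$$
Every summand is nonnegative.

Consider a finite random variable $X$ and two observers who take turns on a fixed schedule.

- In a *reference turn*, a symbol is appended to a history $u$. Its law depends only on $X$ and $u$.
- In a *challenger turn*, a symbol with law $\kappa_{u,v}(\cdot\mid X)$ is appended to a history $v$.

Let $b_u$ be the law of $X$ given $u$ alone.

**Lemma 1.** *Suppose that, at the $i$-th challenger turn, $I(b_u,\kappa_{u,v})\le g_i(u)$ for every $v$. Put $\Gamma=e^2\sum_i\mathbb E\,g_i$, and let $P$ be the final law of $(X,U,V)$. There exist a measure $0\le F\le P$ and a probability law of the form $Q(x,u,v)=P(x,u)\,Q(v\mid u)$ such that*
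$$D(F\|Q)+|P-F|\le\Gamma.$$

The hypothesis evaluates the challenger's sensors at the *reference* belief. It assumes nothing about their gain at the challenger's own belief.

*Proof.* We build $F$ and $Q$ turn by turn, maintaining $F\le P$ and $F\le e^2Q$. Let $\Psi=D(F\|Q)+|P-F|$. Initially all three measures equal the law of $X$, and $\Psi=0$.

At a reference turn, multiply all three measures by the law of the new symbol. This law does not depend on $v$, so $Q$ keeps its form. Both inequalities are preserved and $\Psi$ is unchanged.

At a challenger turn, define
$$q_{u,v}=\frac{\sum_xF(x,u,v)\,\kappa_{u,v}(\cdot\mid x)}{\sum_xF(x,u,v)},$$
choosing any law if the denominator vanishes. Multiply $P$ and $F$ by $\kappa_{u,v}(z\mid x)$, and multiply $Q$ by $q_{u,v}(z)$. Then $Q$ keeps its form, masses are unchanged, and $\Psi$ increases by
$$\sum_{x,u,v}F(x,u,v)\,\mathrm{KL}\big(\kappa_{u,v}(\cdot\mid x)\,\|\,q_{u,v}\big).$$
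For each $(u,v)$, the mixture $q_{u,v}$ minimizes the sum over $x$ among all output laws. Replacing it by $b_u\kappa_{u,v}$ and then using $F\le e^2Q$ bounds the increase by
$$e^2\sum_{u,v}P(u)\,Q(v\mid u)\,I(b_u,\kappa_{u,v})\le e^2\,\mathbb E\,g_i .$$

Finally, set $F$ to zero wherever it now exceeds $e^2Q$. At such a point, $D(F\|Q)$ falls by $F(\log(F/Q)-1)\ge F$, while $|P-F|$ rises by $F$. This restores $F\le e^2Q$ without increasing $\Psi$. ∎

### 4.2 Information gain

**Theorem 1.** *In every sensing problem, for all $T,K\ge1$ and $0<\delta\le1/2$:*
$$\text{(i)}\qquad G_K\ge(\mathrm{OPT}_T-\delta)\left(1-\exp\left(-\frac{K}{e^2\,T\log(n/\delta)}\right)\right),$$
$$\text{(ii)}\qquad \mathrm{OPT}_T\le\big(2+e^2\log(2/p_{\min})\big)\,G_T .$$

*Proof.* Let the reference take $t$ myopic readings. Then let the challenger run an optimal $T$-step policy from its beginning, ignoring those readings. Lemma 1 applies with $X=S$ and $g_i(u)=g(b_u)$. By (1),
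$$\Gamma=e^2T\,(G_{t+1}-G_t).$$
Moreover,
$$\mathrm{OPT}_T=I(S;V)\le G_t+I(S;V\mid U).\tag{2}$$

Put $\bar F=P-F$ and $\bar Q(s,u,v)=b_u(s)\bar F(u,v)$, where $\bar F(u,v)$ is the marginal. Any measure of the form $M(s,u,v)=b_u(s)M(u,v)$ satisfies
$$D(P\|M)=I(S;V\mid U)+D(P_{U,V}\|M_{U,V})\ge I(S;V\mid U).$$
Take $M=Q+\bar Q$. The log-sum inequality gives $D(P\|M)\le D(F\|Q)+D(\bar F\|\bar Q)$. Since $|\bar Q|=|\bar F|$ and $\bar F(s,u,v)\le\bar F(u,v)$, we obtain
$$I(S;V\mid U)\le D(F\|Q)+\sum_{s,u,v}\bar F(s,u,v)\log\frac1{b_u(s)}.\tag{3}$$

(i) Apply $\log y\le\log(n/\delta)+\delta y/n$ with $y=1/b_u(s)$. We have $\bar F\le P$, $\mathbb E[1/b_U(S)]\le n$ and $\log(n/\delta)\ge1$. Hence the right side of (3) is at most $\Gamma\log(n/\delta)+\delta$.

Set $\Delta_t=\mathrm{OPT}_T-\delta-G_t$ and $C=e^2T\log(n/\delta)$. Then (2) yields $\Delta_t\le C(\Delta_t-\Delta_{t+1})$, that is, $\Delta_{t+1}\le(1-1/C)\Delta_t$. Iterating proves (i) when $\Delta_0\ge0$. Otherwise (i) is trivial.

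(ii) Let $y=\log(b_0(s)/b_u(s))$ and $\psi(y)=e^y-1-y\ge0$. Under $P$ we have $\mathbb E e^y\le1$ and $\mathbb Ey=-G_t$, so $\mathbb E\psi(y)\le G_t$. Also, $y-\psi(y)\le2\log2-1\le\log 2$ for every real $y$. Therefore
$$\log\frac1{b_u(s)}\le\log\frac2{p_{\min}}+\psi(y).$$
As $\log(2/p_{\min})\ge1$, inequalities (2) and (3) give
$$\mathrm{OPT}_T\le2G_t+e^2T\log(2/p_{\min})\,(G_{t+1}-G_t).$$
Average over $t=0,\dots,T-1$ and use $G_t\le G_T$. ∎

### 4.3 Other belief-dependent rewards

Under the law $Q$ of Lemma 1, the challenger's history is generated from the reference history alone. This yields an approximate, prior-dependent form of Blackwell dominance [2].

We also consider a *moving target*, as in the Museum problem of [24]. Here $S_1,S_2,\dots$ is a Markov chain on $n$ states that the actions do not affect. Readings at time $t$ have law $P_a(\cdot\mid S_t)$ and are independent given the trajectory.

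**Theorem 2.** *Let $\pi$ be any policy taking one reading at each of $T$ steps. Consider either of two settings.*

1. *The state is static, the myopic agent takes $K$ readings, and $\eta=e\sqrt{2TG_K/K}\le e\sqrt{2TH(b_0)/K}$.*
2. *The target moves, the myopic agent takes $m$ successive readings at each step, and $\eta=e\sqrt{2T\log n/m}$.*

*From its own history, the myopic agent can sample a simulated history of $\pi$ whose joint law with the final state is within $\eta$ of the true joint law in total variation. Moreover, for every convex $\rho$ with $|\rho(b)-\rho(b')|\le\lambda\,\mathrm{TV}(b,b')$, the final beliefs satisfy*
$$\mathbb E\,\rho(b^{\rm myopic})\ge\mathbb E\,\rho(b^{\pi})-2\lambda\eta .$$

*Proof.* In setting 1, equation (1) gives a time $t<K$ with $\mathbb Eg(b_t)\le G_K/K$. Schedule all turns of $\pi$ after the first $t$ myopic readings.

In setting 2, take $X=(S_1,\dots,S_T)$. A reading at time $t$ has the same information gain about $X$ as about $S_t$. The expected gains of the $m$ myopic readings at that time sum to at most $\log n$, so one of them is at most $(\log n)/m$. Schedule the turn of $\pi$ immediately before that reading.

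In both settings, Lemma 1 applies with $\Gamma\le\eta^2/2$. We have $y\log y-y+1\ge(1-y)_+^2/2$. Together with the Cauchy–Schwarz inequality, this gives
$$\mathrm{TV}(P,Q)=\sum(Q-P)_+\le\sum(Q-F)_+\le\sqrt{2D(F\|Q)}\le\eta .$$
Sampling from $Q(\cdot\mid u)$ proves the first claim.

For the second, let $\alpha$ be a supporting vector of $\rho$ at an interior belief. Thus $\alpha\cdot b\le\rho(b)$ for all $b$, with equality at that belief. The Lipschitz condition forces the entries of $\alpha$ to differ by at most $\lambda$. They therefore lie in $[\min\rho-\lambda,\max\rho]$, an interval of length at most $2\lambda$.

Fix $\zeta>0$. For each history $v$ of $\pi$, continuity gives such a vector $\alpha_v$ with $\alpha_v\cdot b^\pi_v\ge\rho(b^\pi_v)-\zeta$. Writing $S$ for the final state,
$$\mathbb E\rho(b^\pi)-\zeta\le\mathbb E_P\,\alpha_V(S)\le\mathbb E_Q\,\alpha_V(S)+2\lambda\eta .$$
The simulated history is independent of $S$ given the myopic history, so $\mathbb E_Q\,\alpha_V(S)\le\mathbb E\rho(b^{\rm myopic})$. Let $\zeta\to0$. ∎

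For example, suppose that some $T$-step policy identifies a static state with error probability $p$. Then $\lceil2e^2TH(b_0)/\varepsilon^2\rceil$ myopic readings identify it with error at most $p+\varepsilon$, whatever the noise.

### 4.4 Variants

**Persistent noise.** In the model of [4], repeating an action returns the same reading. Theorem 1 and setting 1 of Theorem 2 remain valid, with $g$ maximized over unused actions and equal to zero if none remain. Indeed, we may assume that the challenger never repeats its own actions. If it selects one already used in $u$, then $\kappa_{u,v}$ is a point mass and has zero gain. All reference turns come first, so Lemma 1 still applies.

**Approximate maximization.** Suppose each chosen action has gain at least $\beta g(b)$. Then (1) becomes $\mathbb Eg(b_t)\le(G_{t+1}-G_t)/\beta$, and the proofs hold with $e^2/\beta$ in place of $e^2$.

**Travel.** Suppose that the state is static, that a known position determines the available sensors, and that any sensor can be reached and read within $\tau$ steps. Going to the most informative sensor each time realizes $K$ myopic readings within $\tau K$ steps. The static guarantees then hold with this extra factor in time.

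## 5 HARD PROBLEMS

All problems in this section have a uniform prior. An action that *works with probability $\theta$* otherwise returns an erasure symbol, independently of everything else.

### 5.1 Look-ahead of fixed depth

**Proposition 1.** *There is an absolute constant $C'$ with the following property. For every $d$, there are problems with arbitrarily large $n$ and a horizon $T$ such that $\mathrm{OPT}_T\ge\frac14\log n$, while Look-ahead-$d$ gains at most $C'K/T$ in $K$ steps, for every $K$.*

Both the ratio and the time constant in Theorem 1 therefore have the right order in $n$.

*Proof.* The state consists of keys $y_1,\dots,y_J$, where $y_j$ has $2^j$ bits, and of $L=\sum_j2^j$ decoy bits. Thus $\log n=2L\log2$.

A level-$j$ action works with probability $2^{j+1}/T$. At level 1 it returns $y_1$. At level $j\ge2$ it carries a guess of $y_{j-1}$, and returns $y_j$ if the guess is right and "closed" otherwise. Learning the keys in order takes expected time less than $T/2$. By Markov's inequality, $\mathrm{OPT}_T\ge\frac12L\log2$.

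Let $h$ be the binary entropy. While the keys remain uniform, an action of level $j\ge2$ has gain
$$\frac{2^{j+1}}T\left(h\big(2^{-2^{j-1}}\big)+2^{-2^{j-1}}2^j\log2\right).$$
These gains, and that of level 1, are at most $C/T$ for an absolute constant $C$. Give each decoy bit an action that reveals it with probability $3C/T$. While that bit is unknown, the gain of this action exceeds $2C/T$.

Fix $J$ and $d$, and let $T$ grow. Every action works with probability $O(1/T)$, so every $(d-1)$-step value is $O(1/T)$. An erasure leaves the belief unchanged, so the first action affects the continuation value by only $O(1/T^2)$. For large $T$, Look-ahead-$d$ therefore reads unknown decoys for as long as any remain.

In $K$ steps it reveals at most $3CK/T$ decoys in expectation. It reveals all of them with probability at most $3CK/(TL)$, and only then can it learn anything about the $L$ key bits. Its total gain is at most $6CK/T$. ∎

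### 5.2 Locks

To defeat every efficient planner, we make the keys computationally hard to obtain.

Let $\mathcal C$ be a family of subsets of a finite set $\Omega$. An *$(r,q)$-lock* consists of $r$ independent uniform pairs $(\omega_i,y_i)\in\Omega\times\{1,\dots,q\}$. Its *key* is $(y_1,\dots,y_r)$. A *probe* with a set $C\in\mathcal C$ returns, for each $i$, the digit $y_i$ if $\omega_i\in C$ and a blank otherwise. Probing with a cover of $\Omega$ reveals the key.

**Lemma 2.** *Suppose that any $m$ sets leave a fraction at least $\delta>0$ of $\Omega$ uncovered. An adaptive agent makes at most $m$ probes and at most $M$ guesses of the key, and a wrong guess reveals only that it is wrong. Then some guess is right with probability at most $(1-\delta)^r+M/q$.*

*Proof.* Answer every guess with "wrong". The run is unchanged up to the first right guess, so the probability of interest is the same. Guesses are now functions of the probe results. We may assume that exactly $m$ probes are made.

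After $t$ probes, let $\phi_t\ge\delta$ be the uncovered fraction of $\Omega$, and let $N_t$ be the number of unrevealed digits. The hidden values consistent with the history form a product set. The unrevealed pairs are therefore independent, with uniform digits and with points uniform on the uncovered part.

Hence, given the history, $N_{t+1}$ is binomial with parameters $N_t$ and $\phi_{t+1}/\phi_t$. It follows that $(1-\delta/\phi_t)^{N_t}$ is a nonnegative martingale, with the convention $0^0=1$. Thus $\Pr(N_m=0)\le(1-\delta)^r$. If $N_m\ge1$, each guess is right with conditional probability at most $1/q$. ∎

**Theorem 3.** *Approximating $\mathrm{OPT}_T$ within any constant factor is NP-hard, even with a uniform prior and noise-free sensors.*

*Proof.* Take a maximum coverage instance with $|\Omega|=W$. By duplicating points, we may assume that $W\ge k$ and that $W$ is large. Fix a constant $r$.

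The state consists of an $(r,W^2)$-lock and an independent *payload* with $W^{r^2}$ values. The actions are the probes and the guesses of the key. A right guess returns the payload, and a wrong one returns "closed". Let $T=k+1$. This problem has polynomial size.

If $k$ sets cover $\Omega$, then $\mathrm{OPT}_T\ge r^2\log W$.

In the other case, at most $k$ probes precede any guess. By Lemma 2, the payload is revealed with probability at most $(2/3)^r+2/W$. The lock has entropy $3r\log W$, and it determines whether a given policy obtains the payload. Hence
$$\mathrm{OPT}_T\le\big(3/r+(2/3)^r+2/W\big)\,r^2\log W .$$
The factor in parentheses can be made arbitrarily small. ∎

### 5.3 Chains of locks

A single lock does not give the exact order $\log n$, because a key long enough to protect the payload is itself a large source of information. We therefore protect each lock by a smaller one, down to a first lock that leaks only a constant amount. Each lock must resist an agent who spends the whole horizon on it. This calls for coverage instances with an adjustable slack $\sigma$.

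**Lemma 3.** *There is a constant $c\ge1$ with the following property. Given a formula as in Gap-ETH and integers $\sigma\ge2$ and $2\le w\le\nu$, one can construct a set system and an integer $k$ such that:*

- *the construction time and size are at most $2^{c\sigma^2(\nu/w+\log\nu)}$, and $w\le k\le w^{c\sigma}$;*
- *if the formula is satisfiable, at most $k$ sets cover the universe;*
- *if it is far, any $\sigma k$ sets leave a fraction at least $2^{-c\sigma}$ uncovered.*

*Proof.* **The game.** Split the variables into $w$ blocks of size at most $\lceil\nu/w\rceil$. The referee picks a uniform clause and one of its three positions. Alice receives the triple of blocks containing the clause's variables, and Bob receives the block at the chosen position.

Alice must assign the variables of her blocks so as to satisfy all clauses having that triple. If this is impossible for some triple, the formula is unsatisfiable, and we output a one-point universe with $\mathcal C=\{\emptyset\}$ and $k=w$. Bob assigns the variables of his block. They win if they agree on it.

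This is a projection game. Its value is 1 for a satisfiable formula. For a far formula it is at most $1-\varepsilon_0/3$, because Bob's strategy is a global assignment. Put $\ell=16\sigma$, and repeat the game $t=O(\log\sigma)$ times in parallel, so that the value in the far case is at most $1/(4\ell^2)$. Each player now has at most $k_0=w^{3t}$ questions.

**Balancing.** A question $x$ of probability $p(x)>0$ is split into $c(x)=\lceil k_0p(x)\rceil\le k_0$ copies. The referee draws an independent uniform $i\in\{1,\dots,k_0\}$ and sends each player copy $i\bmod c(x)$ of their question. Conditioning on $i$ shows that the value does not increase. There are at most $k=4k_0$ questions in total, and each has probability at most $2p(x)/c(x)\le8/k$.

**The sets.** View Bob's answers as elements of the field of size $2^{t\lceil\nu/w\rceil}$. Let $f$ be the first bit of the value of a uniformly random polynomial of degree less than $\ell$. Its values at up to $\ell$ distinct points are independent fair bits. A point of the universe consists of the referee's random choices and the polynomial. There is one set for each question and answer:

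- For Alice, it contains the points where she receives that question and $f$ equals 1 at the answer that hers requires of Bob.
- For Bob, it contains the points where he receives that question and $f$ equals 0 at his answer.

A perfect strategy gives a cover with one set per question.

**Soundness.** In the far case, any $\sigma k$ sets define a list of answers for each question. The two lists selected by the referee have expected total length at most $8\sigma$. Their total length is thus at most $\ell$ with probability at least $1/2$.

By answering uniformly from their lists, the players win with probability at least $1/\ell^2$ whenever the lists are this short and contain a winning pair. That event therefore has probability at most $1/4$.

So, with probability at least $1/4$, the lists are short and contain no winning pair. The point is then uncovered if $f$ is 0 on all answers required by Alice's list and 1 on all of Bob's list. These two sets of answers are disjoint, so this has probability at least $2^{-\ell}$. The uncovered fraction is at least $2^{-\ell-2}$.

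Finally, the universe has at most $(3c_1\nu)^tk_02^{\ell t\lceil\nu/w\rceil}$ points, and there are at most $k2^{3t\lceil\nu/w\rceil}$ sets. The construction takes time polynomial in these numbers. The stated bounds follow for $c$ large enough. ∎

**Theorem 4.** *Assume Gap-ETH. For every $\varepsilon\in(0,1)$ and every exponent $p$, there is a constant $B$ such that no randomized algorithm running in time $O(N^p)$ distinguishes, for all large $n$, between uniform-prior sensing problems with*
$$\mathrm{OPT}_T\ge(1-\varepsilon)\log n\qquad\text{and those with}\qquad\mathrm{OPT}_T\le B.$$
*Consequently, no polynomial-time planner guarantees a gain of $\mathrm{OPT}_T/f(n)$ with $f(n)=o(\log n)$.*

*Proof.* **Parameters.** Let $A=\lceil2/\varepsilon\rceil$. Choose an integer $R$ that is large in terms of $\varepsilon$, $p$ and the Gap-ETH constants, and let $\nu$ be large in terms of $R$. Put
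$$r_j=R^{2^j},\qquad\sigma_j=A\,2^{j+1}.$$
Let $J$ be the first index with $r_J\ge(\log\nu)^3$, so that $r_J\le(\log\nu)^6$.

For $1\le j\le J$, apply Lemma 3 to the given formula with $\sigma=\sigma_j$ and $w=r_j^2$. This gives a set system, an integer $k_j$ and a fraction $\delta_j=2^{-c\sigma_j}$. Define
$$\mu_j=\sigma_jk_j/2,\qquad T=\mu_{J+1}=1+\sum_{j\le J}\mu_j .$$
Since $\sigma_j=2A\log r_j/\log R$, a large $R$ ensures that, for all $j\le J$,
$$\delta_j\ge r_j^{-1/4},\qquad\mu_j\ge r_j,\qquad\max(\mu_j,\mu_{j+1})\le\exp\big(O(\log^2r_j)\big).\tag{4}$$
The implied constant in (4) is absolute.

**The problem.** The state consists of a payload of $L=\lceil\nu/R\rceil$ bits and $J$ locks, all independent. Lock $j$ is an $(r_j,2^{r_j})$-lock on the $j$-th set system. An action of level $j$ works with probability $\mu_j/T$. When it works, it behaves as follows.

- At level 1, it probes lock 1 with a chosen set.
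- At level $2\le j\le J$, it carries a set and a guess of key $j-1$. It probes lock $j$ if the guess is right, and returns "closed" otherwise.
- At level $J+1$, it carries a guess of key $J$. It returns the payload if the guess is right, and "closed" otherwise.

The number of bits in the locks is at most
$$\sum_{j\le J}r_j\Big(c\sigma_j^2\big(\nu/r_j^2+\log\nu\big)+r_j\Big)=O(\nu/R^2)+(\log\nu)^{O(1)}.$$
Hence $L\log2\ge(1-\varepsilon/2)\log n$. Keys and probe results have $(\log\nu)^{O(1)}$ bits, and $T=2^{o(\nu)}$ by (4). The whole problem can thus be written in time $2^{O(\nu/R)}$, with an implied constant independent of $R$.

**Satisfiable formulas.** Open the locks in order, repeating each probe of a cover until it works. The expected time needed is at most
$$\sum_{j\le J}k_jT/\mu_j<T/A.$$
With probability at least $1-1/A$, a step remains for reading the payload. Therefore $\mathrm{OPT}_T\ge(1-1/A)L\log2\ge(1-\varepsilon)\log n$.

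**Far formulas.** Fix a policy. Generate the erasures from independent uniform variables $\xi=(\xi_1,\dots,\xi_T)$ on $[0,1]$, so that a level-$j$ action at time $t$ works when $\xi_t\le\mu_j/T$. Let $M_j$ be the number of times $t$ with $\xi_t\le\mu_j/T$. It is binomial with mean $\mu_j$, and it bounds the number of working level-$j$ actions in any run.

Let $E_j$ be the event that some working action of level $j+1$ carries the right key. Condition on $\xi$ and on the entire state except lock $j$. The policy then interacts with this lock only through at most $M_j$ probes and $M_{j+1}$ guesses. Lemma 2 applies whenever $M_j\le2\mu_j=\sigma_jk_j$. A Chernoff bound and (4) give, for large $R$,
$$\Pr(E_j)\le e^{-\mu_j/3}+(1-\delta_j)^{r_j}+\mu_{j+1}2^{-r_j}\le e^{-4\sqrt{r_j}}.\tag{5}$$

Let $Y_j$ list the results of the working level-$j$ actions, padded with "closed" to length $M_j$. Given $\xi$, these lists determine the history. As $\xi$ is independent of the state, the gain of the policy is at most $\sum_{j\le J+1}H(Y_j\mid\xi)$.

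An entry of $Y_j$ takes at most $e^{\Lambda_j}$ values, where $\Lambda_j=2r_j^2$ for $j\le J$ and $\Lambda_{J+1}=\nu\le\exp(r_J^{1/3})$. In particular, $H(Y_1\mid\xi)\le\mu_1\Lambda_1$, which by (4) is bounded in terms of $R$ alone.

Outside $E_j$, every entry of $Y_{j+1}$ is "closed". Using $h(x)\le2\sqrt x$, the Cauchy–Schwarz inequality, and then (4) and (5),
$$\begin{aligned}H(Y_{j+1}\mid\xi)&\le h(\Pr E_j)+\Lambda_{j+1}\,\mathbb E[M_{j+1}\mathbf 1_{E_j}]\\&\le\sqrt{\Pr E_j}\,\big(2+\Lambda_{j+1}(\mu_{j+1}+1)\big)\le e^{-\sqrt{r_j}}\end{aligned}$$
for large $R$. These terms sum to less than 1. Hence $\mathrm{OPT}_T\le B$ for a constant $B$ depending only on $R$.

**Conclusion.** An algorithm as in the statement would distinguish satisfiable from far formulas in time $2^{O(p\nu/R)}$. For large $R$, this contradicts Gap-ETH.

Finally, consider a polynomial-time planner. Its expected gain can be estimated to within 1 in randomized polynomial time, by simulating episodes and averaging $\log n-H(b_T)\in[0,\log n]$. If its ratio were $o(\log n)$, this estimate would separate the two cases for all large $n$. ∎

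## 6 DISCUSSION

For a static target and conditionally independent sensors, the myopic policy is within a logarithmic factor of every planner, whatever the noise. For uniform priors and under Gap-ETH, no efficient planner improves the order of this worst-case ratio. Planning can still be valuable on particular instances, as Proposition 1 shows.

The results also indicate where larger gains may be found. The localization and search benchmarks of [24] require uninformative moves before useful readings, and our guarantee degrades with this **travel time**. We prove nothing for **non-convex rewards**, or for actions that change the hidden state.

Two questions remain. The first concerns **extra readings**: the myopic policy may need $\Theta(\log n)$ times the horizon to collect a constant fraction of the optimum, and Theorem 4 does not exclude an efficient planner that needs much less. The second is whether Theorem 4 holds under **weaker assumptions** than Gap-ETH.
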